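# Regret Matching Against General Opponents

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cahn [2004] proved that the regrets of a player who uses the regret-matching strategy of Hart and Mas-Colell [2000] vanish, provided that the influence of any one of his actions on the other players tends to zero. We replace this theorem by an inequality that holds against all opponents. Almost surely the limiting regret is $O(\kappa^{1/3})$, where $\kappa$ measures the rate at which the opponents store or erase information about the player. The cube root is optimal in every game in which the player has no weakly dominant action. We have $\kappa=0$ under Cahn's condition, and also for many opponents whose reactions never fade, including a fictitious player and any opponent with a reversible memory of subexponential growth. For strongly connected finite automata, zero cost is necessary as well as sufficient for the regrets to vanish in all games and for all read-outs. We also answer the two questions left open by Cahn, and extend his theorem on general regret-based strategies.

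## 1. Introduction

Consider a finite game with player set $N$, action sets $S^i$ and payoff functions $u^i$, played in periods $t=1,2,\dots$. The actions of period $t$ form the profile $s_t=(s^i_t,s^{-i}_t)$, and the history $h_t=(s_1,\dots,s_t)$ is observed by everyone. We follow one player, $i$, who uses a simple adaptive rule, and ask what this rule secures for him when the others behave differently.

### 1.1. Regrets and Correlated Equilibria

The regret of player $i$ from action $j$ to action $k$ is the change in his average payoff that results from replacing all his past uses of $j$ by $k$. A distribution of action profiles is a correlated equilibrium (Aumann [1974]) when no such replacement benefits any player. Thus the empirical distribution of play approaches the set of correlated equilibria exactly when the positive parts of all regrets tend to zero.

In the *regret-matching* strategy of Hart and Mas-Colell [2000] (henceforth **[HM1]**), a player switches from his current action to another with probability proportional to the positive part of the corresponding regret. All regrets vanish if everyone plays in this way. A single regret matcher has no such guarantee. When his regrets are small he seldom switches, and an opponent can exploit him by replying to his last action.

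### 1.2. Opponents

Cahn [2004, Theorem 3.1] showed that the regrets of player $i$ do vanish under the following condition. Whenever two histories $h,h'$ of length $t+v-1$ differ only in $s_t^i$,

$$
\left|\Pr(s^{-i}_{t+v}=s^{-i}\mid h)-\Pr(s^{-i}_{t+v}=s^{-i}\mid h')\right|\le \frac{f(v)}{g(t)}\qquad\text{for all } s^{-i}, \tag{1.1}
$$

where $f$ is arbitrary and $g(t)\to\infty$. This is the closest earlier result that we know. It excludes some of the most familiar learning rules. In matching pennies, after a nearly balanced history of any length, one action of player $i$ can reverse the choice of a fictitious player. It also shifts exponential weights with a fixed learning rate by a fixed amount.

We show that such reactions are harmless. We attach to the opponents a *cost* $\kappa$, which is positive only if their memory of player $i$ grows exponentially or is overwritten at a positive rate. The limiting regret is always at most a constant times $\kappa^{1/3}$ (Theorem 3.1), and this order is attained in every game without a weakly dominant action (Theorem 3.2). Cahn's opponents have cost zero because they take in almost no new information. A fictitious player has cost zero because counting can be undone and needs only polynomially many states (Theorem 3.3). For finite automata we obtain an exact criterion (Theorem 3.4).

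Several ideas are borrowed. Freezing the transition matrix over a short window comes from [HM1], and doing so for one player only comes from Cahn [2004]. The link between erasure and dissipation is due to Landauer [1961]. Our entropy balance is modeled on that of Still, Sivak, Bell and Crooks [2012], who bound the nonpredictive information in a driven system by its dissipation. Lemma 3.7 adapts an inequality of Miclo [1997]. Other Markovian learning procedures were studied by Benaïm and Raimond [2010] and Bravo and Faure [2015] through spectral gap estimates. The matrices of regret matching may be reducible, and our proof uses no mixing estimate.

## 2. Preliminaries

### 2.1. The Hart–Mas-Colell Simple Procedure

Write $X=S^i$, $Y=S^{-i}$, $u=u^i$, $x_t=s_t^i$ and $y_t=s_t^{-i}$. Let $m=|X|\ge2$ and $U=\max_{j,k,y}|u(k,y)-u(j,y)|$. Functions on $X\times Y$ are extended bilinearly. The other players may be correlated among themselves, and we describe them by one behavior strategy $\sigma$. Given $h_t$, the action $y_{t+1}$ has law $\sigma(h_t)\in\Delta(Y)$ and is independent of $x_{t+1}$.

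For $j\ne k$ let

$$
A_t(j,k)=1_{\{x_t=j\}}[u(k,y_t)-u(j,y_t)],\qquad D_t=\frac1t\sum_{\tau\le t}A_\tau,\qquad R_t=[D_t]_+ .
$$

In the *Hart–Mas-Colell strategy* (**HMS**), $x_1$ is arbitrary and $x_{t+1}$ has law $\pi_t(x_t,\cdot)$, where $\pi_t$ is the stochastic matrix with off-diagonal entries $R_t(j,k)/\mu$. The constant $\mu>0$ is large enough that the diagonal entries are always at least some $\theta>0$. Any $\mu>(m-1)U$ will do.

Call a sequence of vectors or matrices, the $t$-th of which is a function of $h_t$, *slowly varying* if its increments tend to zero uniformly over histories. Call a strategy *inertial* if it draws $x_{t+1}$ from $\pi_t(x_t,\cdot)$, where $(\pi_t)$ is any slowly varying sequence of stochastic matrices with diagonal entries at least $\theta>0$. For such a strategy put

$$
\ell_t=\max_j\,(1-\pi_t(j,j)),\qquad \bar\ell=\limsup_t\ell_t .
$$

HMS is inertial, since $D_{t+1}-D_t=O(1/t)$. With $\|\cdot\|$ the Euclidean norm and $r=\limsup_t\|R_t\|$, it satisfies

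$$
\bar\ell\le \sqrt m\, r/\mu . \tag{2.1}
$$

We write $\mathrm{TV}(p,p')=\sum_k[p(k)-p'(k)]_+$ for total variation distance, and $\mathrm{Av}_T(W_t)=\frac1T\sum_{t=1}^TW_t$.

### 2.2. The Cost of an Opponent

For a word $a_1\dots a_n\in X^n$, let $\sigma(h_t;a_1\dots a_n)$ be the law of $y_{t+n+1}$ if, after $h_t$, player $i$ plays this word regardless of what happens. This is the opponents' *response* at $h_t$. We ask what kind of machine is needed to reproduce it.

A *$w$-machine* $M$ consists of a finite set $Q$, an initial law $\nu_0\in\Delta(Q)$, stochastic matrices $P_{n,a}$ on $Q$ for $1\le n<w$ and $a\in X$, and read-outs $O_n:Q\to\Delta(Y)$ for $0\le n<w$. Its response is

$$
M(a_1\dots a_n)=\nu_0P_{1,a_1}\cdots P_{n,a_n}O_n .
$$

Define its *volume* by

$$
\nu_n(q)=\max_{a\in X}\,(\nu_{n-1}P_{n,a})(q),\qquad \operatorname{vol}(M)=\sum_q\nu_{w-1}(q)\ \ge 1 .
$$

By induction,

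$$
\text{if } \nu_0\le\bar\nu_0 \text{ and } \bar\nu_{n-1}P_{n,a}\le\bar\nu_n \text{ for all } n,a, \text{ then } \operatorname{vol}(M)\le\sum_q\bar\nu_{w-1}(q). \tag{2.2}
$$

A one-state machine has volume $1$. A machine that counts the occurrences of each letter has volume at most $w^m$. A machine that stores the whole word has volume $m^{w-1}$. So does a machine that keeps only the last letter, because the masses of merging states add up. Thus volume grows through storage and through erasure.

Say that $M$ *$\varepsilon$-imitates* the opponents at $h_t$ if

$$
\mathrm E\left[\mathrm{TV}\big(\sigma(h_t;x_{t+1}\dots x_{t+n}),\,M(x_{t+1}\dots x_{t+n})\big)\,\middle|\,h_t\right]\le\varepsilon\qquad(0\le n<w).
$$

It suffices that the two responses be within $\varepsilon$ for every word, which is a property of $\sigma$ alone. Let $c_{w,\varepsilon}(h_t)$ be the infimum of $w^{-1}\log\operatorname{vol}(M)$ over all $w$-machines that $\varepsilon$-imitate the opponents at $h_t$. A machine that stores the word can reproduce any response, so $0\le c_{w,\varepsilon}\le\log m$. The *cost* of the opponents is the random variable

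$$
\kappa=\sup_{\varepsilon>0}\ \liminf_{w\to\infty}\ \limsup_{T\to\infty}\ \mathrm{Av}_T\big(c_{w,\varepsilon}(h_t)\big)\ \in[0,\log m]. \tag{2.3}
$$

By monotonicity, rational $\varepsilon$ suffice. Note that the machine may be chosen anew at each history, and that its read-outs are unrestricted.

## 3. Consistency of the Hart–Mas-Colell Strategy

### 3.1. Introduction

The gain from exploiting a regret matcher comes from knowing more about his current action than about his next one. An opponent who keeps this advantage must continually replace old information by new. We first turn this observation into a bound on the regrets, and then identify opponents for which the bound is zero.

### 3.2. Main Results of This Section

**Theorem 3.1.** *Let player $i$ use HMS. For every strategy of the other players,*

$$
\limsup_{t\to\infty}\|R_t\|\le\left(\frac{16\,\mu U^2\sqrt m}{\theta}\;\kappa\right)^{1/3}\qquad a.s.
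$$

*In particular, $R_t\to0$ a.s. on the event $\{\kappa=0\}$.*

A *finite automaton* for the opponents has a finite state set $Q$, an initial law, stochastic matrices $(P_a)_{a\in X}$ and a read-out $O:Q\to\Delta(Y)$. Its state $q_t$ is drawn from $P_{x_t}(q_{t-1},\cdot)$, and $y_{t+1}$ is drawn from $O(q_t)$. An action $a^*$ is *weakly dominant* if $u(a^*,y)\ge u(k,y)$ for all $k,y$.

**Theorem 3.2.** *Fix the game, and let player $i$ use HMS.*

*(i) If he has no weakly dominant action, there is $c>0$ such that for every $\delta\in(0,1]$ some finite automaton satisfies $\kappa\le\delta$ and $\limsup_t\|R_t\|\ge c\,\delta^{1/3}$ a.s.*

*(ii) If he has a weakly dominant action, then $R_t\to0$ a.s. against all opponents.*

To describe opponents of cost zero, let $\iota(t,v)$ be the maximum of $\mathrm{TV}(\sigma(h),\sigma(h'))$ over histories of length $t+v-1$ that differ only in $x_t$. Also let

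$$
\iota'(t,v)=\mathrm{TV}\big(\sigma(h_{t+v-1}),\ \Pr(y_{t+v}\in\cdot\mid h_t,y_{t+1},\dots,y_{t+v-1})\big).
$$

**Theorem 3.3.** *Let player $i$ use an inertial strategy. Each of the following conditions implies $\kappa=0$ a.s.*

*(a) For every $v$, $\mathrm{Av}_T(\iota(t,v))\to0$.*

*(b) For every $v$, $\mathrm{Av}_T(\iota'(t,v))\to0$ a.s.*

*(c) $\sigma(h_t)$ is an arbitrary function of $t$ and of a memory $q_t=\varphi_{x_t}(q_{t-1})$, with $q_0$ fixed. The maps $\varphi_a$ are injections of a possibly infinite set into itself. From any state, the words of length $n$ lead to at most $\rho(n)$ states, where $\log\rho(n)=o(n)$.*

*(d) The players randomize independently. One player $i'\ne i$ chooses his mixed action as an arbitrary function of $t$ and of the empirical distribution of $s^{-i'}$. All remaining players use inertial strategies.*

Condition (1.1) with $g\to\infty$ implies (a), so Cahn's theorem is a special case. Conditions (c) and (d) place no bound on the effect of one action and require no continuity. Condition (d) includes exponential weights with any deterministic learning rates. It also includes fictitious play, by which we always mean that ties are broken according to $t$ and the empirical distribution alone.

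Call $(P_a)_{a\in X}$ *strongly connected* if each state can be reached from each other state with positive probability under some word.

**Theorem 3.4.** *Let $(P_a)_{a\in X}$ be a strongly connected family of stochastic matrices on a finite set, and let player $i$ use HMS. The following are equivalent.*

*(i) The matrices $P_a$ have a common stationary distribution.*

*(ii) $\kappa=0$ a.s., for every $Y$, $u$, read-out and initial law.*

*(iii) $R_t\to0$ a.s., for every $Y$, $u$, read-out and initial law.*

*For deterministic transitions, these hold if and only if every action of player $i$ permutes the states.*

Cahn [2004, Section 3.4] asked two questions. One is whether $\iota'(t,v)\to0$ for each $v$ suffices for the regrets to vanish. By Theorem 3.3(b) it does, even if the convergence holds only almost surely and in the Cesàro sense. The other is what happens when $g$ tends to infinity only along a subsequence.

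**Corollary 3.5.** *Let $g>0$ be given. Inequality (1.1) guarantees $R_t\to0$ a.s. under HMS, for all games and all $f$, if and only if $\{t:g(t)\le B\}$ has density zero for every constant $B$.*

The proof of Theorem 3.1 also gives information about a fictitious player's own regret.

**Corollary 3.6.** *In a two-player game, let player 1 use HMS and player 2 use fictitious play. Then a.s. the regrets of player 1 vanish, and*

$$
\limsup_T\ \max_{y\in Y}\ \mathrm{Av}_T\big(u^2(x_t,y)-u^2(x_t,y_t)\big)\le0 .
$$

*If the game is zero-sum, the empirical marginals converge a.s. to the sets of optimal strategies.*

### 3.3. Proof of Theorem 3.1

#### 3.3.1. Remarks

Two facts will be used repeatedly. In both, $w$ is fixed.

**(R1)** If $(\mathcal F_t)$ is a filtration and the variables $W_t$ are uniformly bounded and $\mathcal F_{t+w}$-measurable, then $\mathrm{Av}_T(W_t-\mathrm E[W_t\mid\mathcal F_t])\to0$ a.s. This is the strong law for martingale differences, applied to each residue class modulo $w$.

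**(R2)** Let player $i$ be inertial. The *frozen play* after $h_t$ is the continuation in which he keeps using the matrix $\pi_t$, while the others keep their strategy. Coupling period by period shows that the actual and frozen laws of the next $w$ periods are within $o(1)$ in total variation as $t\to\infty$. This is uniform over histories and over strategies of the others. In frozen play $x_t,x_{t+1},\dots$ is a Markov chain with matrix $\pi_t$. Given its path, $y_{t+n+1}$ has law $\sigma(h_t;x_{t+1}\dots x_{t+n})$.

#### 3.3.2. Lemmas

In both lemmas, $\Pi$ is a stochastic matrix on $X$ with $\Pi(j,j)\ge\theta$ and $1-\Pi(j,j)\le\ell$ for all $j$.

**Lemma 3.7.** *Let $\eta>0$, and let $\alpha$ be a positive row vector with $\alpha\Pi\le(1+\eta)\alpha$. For $p\in\Delta(X)$ put*

$$
H(p)=\sum_jp(j)\log\frac{p(j)}{\alpha(j)},\qquad \operatorname{diss}(p)=H(p)-H(p\Pi)+\eta .
$$

*Then $\operatorname{diss}(p)\ge0$, and*

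$$
\mathrm{TV}(p\Pi,p)\le\eta+2\sqrt{(1+\eta)\,\ell\,\operatorname{diss}(p)/\theta}.
$$

**Proof:** Let $\zeta=\sqrt{p/\alpha}$ and $\alpha'=\alpha\Pi$. For each $k$, the vector $B_k(j)=\alpha(j)\Pi(j,k)/\alpha'(k)$ is a probability on $X$, and $B_k(k)\ge\theta/(1+\eta)$. Write $\mathrm E_k$ for expectation under $B_k$, and put

$$
\mathrm{Ent}_k=\mathrm E_k[\zeta^2\log\zeta^2]-\mathrm E_k[\zeta^2]\log \mathrm E_k[\zeta^2].
$$

Since $\mathrm E_k[\zeta^2]=(p\Pi)(k)/\alpha'(k)$,

$$
\sum_k\alpha'(k)\,\mathrm{Ent}_k=H(p)-H(p\Pi)+\sum_k(p\Pi)(k)\log\frac{\alpha'(k)}{\alpha(k)}\le\operatorname{diss}(p).
$$

Next, $\mathrm{Ent}_k\ge\operatorname{Var}_k(\zeta)$. This is trivial if $\mathrm E_k[\zeta^2]=0$. Otherwise we may assume by homogeneity that $\mathrm E_k[\zeta^2]=1$. Then $\zeta^2\log\zeta^2\ge2\zeta^2-2\zeta$ gives $\mathrm{Ent}_k\ge2-2\mathrm E_k\zeta\ge1-(\mathrm E_k\zeta)^2$.

Writing the variance as a sum over pairs and keeping only the pairs that contain $k$, we get $\operatorname{Var}_k(\zeta)\ge B_k(k)\sum_jB_k(j)(\zeta(j)-\zeta(k))^2$. Hence

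$$
\mathcal E:=\sum_{j,k}\alpha(j)\Pi(j,k)(\zeta(j)-\zeta(k))^2\le\frac{1+\eta}{\theta}\operatorname{diss}(p).
$$

Finally,

$$
\begin{aligned}
(p\Pi-p)(k)&=\sum_j\alpha(j)\Pi(j,k)\big(\zeta(j)^2-\zeta(k)^2\big)+\zeta(k)^2\big(\alpha'(k)-\alpha(k)\big)\\
&\le2\sum_{j:j\ne k}\alpha(j)\Pi(j,k)\,\zeta(j)\,|\zeta(j)-\zeta(k)|+\eta\,p(k).
\end{aligned}
$$

The last expression is nonnegative, so it also bounds $[(p\Pi-p)(k)]_+$. Sum over $k$ and apply the Cauchy–Schwarz inequality. Since $\sum_{j\ne k}p(j)\Pi(j,k)\le\ell$, we obtain $\mathrm{TV}(p\Pi,p)\le2\sqrt{\ell\mathcal E}+\eta$. ■

**Lemma 3.8.** *Let $a_0,a_1,\dots$ be a Markov chain with matrix $\Pi$ and fixed $a_0$. Let a $w$-machine $M$ read $a_1,a_2,\dots$, and let $q_n$ be its state after $n$ letters. If $p_n$ is the conditional law of $a_n$ given $q_n$, then*

$$
\frac1w\sum_{n=0}^{w-1}\mathrm E\,\mathrm{TV}(p_n\Pi,p_n)\le\frac1w+2\sqrt{\Big(1+\frac1w\Big)\frac\ell\theta\Big(\frac{\log\operatorname{vol}(M)}{w}+\lambda_w\Big)},
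$$

*where $\lambda_w=w^{-1}\big(1+\log(m(w+1))\big)$.*

**Proof:** Take $\eta=1/w$ and $\alpha=\sum_{s\ge0}(1+\eta)^{-s}\,\mathbf 1\Pi^s$, where $\mathbf 1$ is the row vector of ones. Then $\alpha\ge\mathbf 1$, the total mass of $\alpha$ is $m(w+1)$, and $\alpha\Pi=(1+\eta)(\alpha-\mathbf 1)$. So Lemma 3.7 applies.

For a probability $F$ and a nonnegative measure $G$ on a finite set, let $\mathrm{KL}(F|G)=\sum F\log(F/G)$. By the log-sum inequality, this is at least $-\log\sum G$, and it does not increase when the same Markov kernel is applied to both arguments. It also does not increase when $G$ is enlarged. Put

$$
E_n=\mathrm{KL}\big(\operatorname{law}(a_n,q_n)\,\big|\,\alpha\otimes\nu_n\big),\qquad E_n'=\mathrm{KL}\big(\operatorname{law}(a_{n+1},q_n)\,\big|\,\alpha\otimes\nu_n\big).
$$

These are finite, because the law of $q_n$ is dominated by $\nu_n$. Given $q_n$, the letter $a_{n+1}$ has law $p_n\Pi$. Therefore

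$$
E_n-E_n'=\mathrm E[H(p_n)-H(p_n\Pi)].
$$

For $n<w-1$, consider the kernel on pairs $(a,q)$ that keeps $a$ and moves $q$ by $P_{n+1,a}$. It carries the law of $(a_{n+1},q_n)$ to that of $(a_{n+1},q_{n+1})$. By the definition of $\nu_{n+1}$, it carries $\alpha\otimes\nu_n$ to a measure dominated by $\alpha\otimes\nu_{n+1}$. Thus $E_{n+1}\le E_n'$.

Also $E_0=-\log\alpha(a_0)\le0$ and $E_{w-1}'\ge-\log\big(m(w+1)\operatorname{vol}(M)\big)$. Consequently

$$
\sum_{n=0}^{w-1}\mathrm E\operatorname{diss}(p_n)\le E_0-E_{w-1}'+1\le\log\operatorname{vol}(M)+w\lambda_w .
$$

Lemma 3.7 and Jensen's inequality finish the proof. ■

We now pass from one window to the whole play.

**Proposition 3.9.** *Let player $i$ be inertial. Let $\psi_t:X\times Y\to\mathbb R$ be slowly varying, with $|\psi_t(j,y)-\psi_t(k,y)|\le b$ always. Put*

$$
Z_t=\sum_k\pi_t(x_t,k)\,\big[\psi_t(k,y_{t+1})-\psi_t(x_t,y_{t+1})\big].
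$$

*Then, for every $\sigma$, $\ \limsup_T|\mathrm{Av}_T(Z_t)|\le2b\sqrt{\bar\ell\kappa/\theta}$ a.s.*

**Proof:** Fix $w$ and $\varepsilon$, and let $W_t=\frac1w\sum_{n=0}^{w-1}Z_{t+n}$. Let $M$ be any $w$-machine that $\varepsilon$-imitates the opponents at $h_t$. We make three replacements in $\mathrm E[Z_{t+n}\mid h_t]$, recalling that $|Z_{t+n}|\le b$.

1. Replace $\pi_{t+n},\psi_{t+n}$ in the formula for $Z_{t+n}$ by $\pi_t,\psi_t$. The error is $o(1)$.
2. Replace actual play by frozen play. The error is $o(1)$ by (R2).
3. Replace the opponents' response by that of $M$. By (R2), the expected distance between the responses under frozen play is at most $\varepsilon+o(1)$. So the error is at most $2b\varepsilon+o(1)$.

All the $o(1)$ terms are uniform in $h_t$ and $M$. In the notation of Lemma 3.8, with $\Pi=\pi_t$ and $a_0=x_t$, the resulting expectation is

$$
\mathrm E\big[(p_n\Pi-p_n)\cdot\psi_t(\cdot,O_n(q_n))\big].
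$$

Its absolute value is at most $b\,\mathrm E\,\mathrm{TV}(p_n\Pi,p_n)$. Applying Lemma 3.8 and taking the infimum over $M$ gives

$$
|\mathrm E[W_t\mid h_t]|\le o(1)+2b\varepsilon+\frac bw+2b\sqrt{\Big(1+\frac1w\Big)\frac{\ell_t}\theta\big(c_{w,\varepsilon}(h_t)+\lambda_w\big)} .
$$

We have $\mathrm{Av}_T(W_t-Z_t)\to0$. By (R1) and concavity of the square root, a.s.

$$
\limsup_T|\mathrm{Av}_T(Z_t)|\le2b\varepsilon+\frac bw+2b\sqrt{\Big(1+\frac1w\Big)\frac{\bar\ell}\theta\Big(\limsup_T\mathrm{Av}_T(c_{w,\varepsilon}(h_t))+\lambda_w\Big)} .
$$

This holds simultaneously for all $w$ and all rational $\varepsilon>0$. Take the lower limit as $w\to\infty$, and then let $\varepsilon\to0$. ■

#### 3.3.3. Steps of the Proof

- *Step 1:* $\ \frac12\|R_{T+1}\|^2\le\mathrm{Av}_T(R_t\cdot A_{t+1})+o(1)$.

The function $V(d)=\frac12\|[d]_+\|^2$ has the Lipschitz gradient $[d]_+$, and $\nabla V(d)\cdot d\ge V(d)$. Since $D_{t+1}-D_t=(A_{t+1}-D_t)/(t+1)$,

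$$
(t+1)V(D_{t+1})\le tV(D_t)+R_t\cdot A_{t+1}+O(1/t).
$$

Sum over $t$. □

- *Step 2:* $\ \limsup_T\mathrm{Av}_T(R_t\cdot A_{t+1})\le2\mu U\sqrt{\bar\ell\kappa/\theta}$ a.s.

Regard $u(\cdot,y)$ as a column vector. By the definition of HMS,

$$
R_t\cdot A_{t+1}=\mu\,\big[(\pi_t-I)\,u(\cdot,y_{t+1})\big](x_{t+1}).
$$

Given $h_t$ and $y_{t+1}$, its expectation is $\mu[(\pi_t-I)\pi_tu(\cdot,y_{t+1})](x_t)$. This is the variable $Z_t$ for the slowly varying sequence $\psi_t(\cdot,y)=\mu\pi_tu(\cdot,y)$, with $b=\mu U$. Apply (R1) and Proposition 3.9. □

- *Step 3:* Conclusion.

By Steps 1 and 2 and (2.1), $r^4\le16\mu^2U^2\bar\ell\kappa/\theta\le16\mu U^2\sqrt m\,r\kappa/\theta$ a.s. This is the assertion. ■

### 3.4. Opponents of Cost Zero

#### 3.4.1. Proof of Theorem 3.3

Fix $w$ and $\varepsilon$. Since $c_{w,\varepsilon}\le\log m$, a set of times of density zero does not affect (2.3).

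*(a)* Couple the opponents' plays against two words of the same length $n<w$. As long as their own actions agree, the two histories differ only in actions of player $i$ after time $t$. Changing these one at a time shows that the two responses are within

$$
e_t=\sum_{\tau=t+1}^{t+w-1}\ \sum_{v=1}^{w-1}\iota(\tau,v).
$$

Take the one-state machine whose read-out $O_n$ is the response to some fixed word of length $n$. It shows that $c_{w,\varepsilon}(h_t)=0$ whenever $e_t\le\varepsilon$. Since $\mathrm{Av}_T(e_t)\to0$, the other times have density zero. □

*(b)* Given $h_t$, let $\sigma'$ be the continuation strategy that plays $\Pr(y_{t+v}\in\cdot\mid h_t,y_{t+1},\dots,y_{t+v-1})$ in period $t+v$, and a fixed action where this is undefined. It ignores player $i$, so its response is that of a one-state machine $M$.

Coupling until the first disagreement shows that the laws of the next $w$ periods under $\sigma$ and $\sigma'$ are within $e_t=\sum_{v=1}^w\mathrm E[\iota'(t,v)\mid h_t]$. By (R2), the two frozen laws are within $e_t+o(1)$. They give the same law to the actions of player $i$. Hence the expected distance between the responses of $\sigma$ and $M$ is at most $e_t+o(1)$ under frozen play, and by (R2) also under actual play. By (R1), $\mathrm{Av}_T(e_t)\to0$ a.s., and we conclude as in (a). □

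*(c)* Use the memory itself as the machine, started at $q_t$ and restricted to the finitely many states reachable in fewer than $w$ steps. The imitation is exact. By injectivity, $\nu_n$ is the indicator of the states reached by words of length $n$. Hence $c_{w,\varepsilon}(h_t)\le w^{-1}\log\rho(w-1)$. □

*(d)* Let $\omega$ denote the action profile of the players other than $i$ and $i'$; it is constant if there are none. Let $\Gamma$ be the product transition kernel given by their matrices at $h_t$. The machine has states $(\omega,\gamma)$, where $\gamma$ is a vector of counts indexed by $S^{-i'}$. It starts with $\gamma=0$ and $\omega\sim\Gamma(\omega_t,\cdot)$. On reading $a$, it adds one to $\gamma(a,\omega)$ and then moves $\omega$ by $\Gamma$. Its read-out is $\omega$, together with the mixed action of $i'$ determined by the date and by the counts in $h_t$ and $\gamma$.

Freezing the inertial opponents as in (R2) shows that this machine reproduces the response to every word up to a uniform $o(1)$. Let $\beta_n$ be the law of $\omega$ after $n$ letters, which does not depend on the letters. Put

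$$
\bar\nu_n(\omega,\gamma)=\beta_n(\omega)\,1_{\{\text{the entries of }\gamma\text{ sum to }n\}} .
$$

For fixed $a$ and $\omega$ the update of $\gamma$ is injective, so $\bar\nu_{n-1}P_{n,a}\le\bar\nu_n$. By (2.2), $c_{w,\varepsilon}(h_t)\le|S^{-i'}|\,w^{-1}\log w$ for all large $t$. ■

#### 3.4.2. Proof of Theorem 3.4

For any finite automaton,

$$
\text{if }\nu>0\text{ and }\nu P_a\le e^\delta\nu\text{ for all }a,\text{ then }\kappa\le\delta. \tag{3.1}
$$

Indeed, the response at $h_t$ is reproduced exactly by the automaton started from the conditional law of $q_t$ given $h_t$. Now apply (2.2) with $\bar\nu_n=e^{\delta n}\nu/\min_q\nu(q)$.

The support of a common stationary distribution is closed under every $P_a$, so by strong connectedness it is all of $Q$. Thus (i) implies (ii) by (3.1), and (ii) implies (iii) by Theorem 3.1.

Suppose that (i) fails. We use a separation argument of the kind familiar from the theory of common priors (Samet [1998]). The compact convex set $\{(\nu(P_a-I))_{a\in X}:\nu\in\Delta(Q)\}$ misses the origin. Hence there are vectors $\phi_a\in\mathbb R^Q$ such that

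$$
u(a,q):=[(P_a-I)\phi_a](q)\qquad\text{satisfies}\qquad\frac1m\sum_au(a,q)\ge1\quad\text{for all }q.
$$

Take this payoff function, with $Y=Q$ and $y_{t+1}=q_t$. Then

$$
\|R_T\|\ge\frac1m\sum_{j\ne k}D_T(j,k)\ge1-\mathrm{Av}_T\big(u(x_t,y_t)\big).
$$

By (R1), the last average differs a.s. by $o(1)$ from $\mathrm{Av}_T\big(\phi_{x_t}(q_t)-\phi_{x_t}(q_{t-1})\big)$. This sum telescopes except when player $i$ switches. Each switch contributes at most $2\Phi$, where $\Phi=\max_{a,q}|\phi_a(q)|$. By (R1), the upper frequency of switches is at most $\bar\ell$. So (2.1) gives $r\ge1-2\Phi\sqrt m\,r/\mu$. Thus $r>0$ a.s., and (iii) fails.

Finally, a map of a finite set that preserves a distribution of full support is onto, and hence a permutation. Conversely, all permutations preserve the uniform distribution. ■

#### 3.4.3. Proofs of the Corollaries

Under the density condition of Corollary 3.5, the bound $\iota(t,v)\le\min\{1,|Y|f(v)/g(t)\}$ gives condition (a) of Theorem 3.3. The converse is Example 3.10 below. ■

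In Corollary 3.6 we have $\kappa=0$ by Theorem 3.3(d), so $R_t\to0$. Since $y_{t+1}$ maximizes $\sum_{\tau\le t}u^2(x_\tau,\cdot)$, induction on $T$ gives the standard inequality

$$
\max_y\sum_{t\le T}u^2(x_t,y)\le\sum_{t\le T}u^2(x_t,y_{t+1}).
$$

Proposition 3.9 with $\psi_t=u^2$, together with (R1), gives

$$
\mathrm{Av}_T\big(u^2(x_{t+1},y_{t+1})-u^2(x_t,y_{t+1})\big)\to0\qquad\text{a.s.}
$$

This proves the bound for player 2. In a zero-sum game, add the two players' regrets relative to fixed actions. For the empirical marginals $\bar x_T,\bar y_T$ we get $\max_xu(x,\bar y_T)-\min_yu(\bar x_T,y)\to0$, which is the last assertion. ■

### 3.5. Proof of Theorem 3.2

We begin with (i).

- *Step L1:* There are $\beta\in\Delta(X)$, $y^*\in\Delta(Y)$, a vector $d$ with $y^*\pm d\in\Delta(Y)$, and a function $\xi:X\to[-1,1]\setminus\{0\}$ such that

$$
u(\beta,y^*+sd)-u(x,y^*+sd)\ge s\,\xi(x)\qquad(x\in X,\ |s|\le1).
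$$

Some fully mixed $y^*$ has two best replies $a,a'$ with different payoff vectors. Otherwise the best-reply regions of the distinct payoff vectors would partition the relative interior of $\Delta(Y)$ into finitely many relatively closed sets. By connectedness one region would be the whole interior, giving a weakly dominant action.

Choose a pure $y^\circ$ with $u(a,y^\circ)\ne u(a',y^\circ)$, and let $d$ be a small positive multiple of $y^\circ-y^*$. Then $u(a,d)\ne u(a',d)$. So some mixture $\beta$ of $a$ and $a'$ has $\xi(x):=u(\beta,d)-u(x,d)\ne0$ for all $x$. The inequality holds because $\beta$ is a best reply to $y^*$. □

Let $J$ be a large integer. The opponents keep $J$ cells, each holding $+1$ or $-1$. After period $t$ they overwrite a uniformly chosen cell with a fresh sign of mean $\xi(x_t)$. Let $z_t$ be the resulting average of the cells. They draw $y_{t+1}$ from $y^*+F'(z_t)d$, where $F$ is an antiderivative of

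$$
F'(z)=\max\{-1,\min\{1,\sqrt J\,z\}\}.
$$

- *Step L2:* $\kappa\le1/J$.

Take the number $q$ of positive cells as the state. Writing $+1$ moves $q$ to $q+1$ with probability $1-q/J$ and otherwise leaves it unchanged. Each column sum of this matrix is at most $1+1/J$. The same holds for writing $-1$, and hence for mixtures. Apply (3.1) with $\nu$ uniform. □

In the filtration that includes the cells,

$$
J(z_{t+1}-z_t)=\xi(x_{t+1})-z_t+e_{t+1}, \tag{3.2}
$$

where the $e_t$ are bounded martingale differences with conditional variance at most $4$. Put $\underline z=\liminf_T\mathrm{Av}_T(|z_t|)$.

- *Step L3:* $\sqrt m\,r\ge\underline z-3J^{-1/2}$ a.s.

By Step L1 and (R1),

$$
\sqrt m\,\|R_T\|\ge\sum_{j\ne k}\beta(k)D_T(j,k)\ge\mathrm{Av}_T\big(F'(z_t)\xi(x_{t+1})\big)-o(1).
$$

The function $F'$ is $\sqrt J$-Lipschitz and $|z_{t+1}-z_t|\le2/J$. So

$$
J\big(F(z_{t+1})-F(z_t)\big)\le F'(z_t)\big(\xi(x_{t+1})-z_t+e_{t+1}\big)+2J^{-1/2}.
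$$

Average over $t$. The left side telescopes, the term with $e_{t+1}$ vanishes by (R1), and $zF'(z)\ge|z|-J^{-1/2}$. □

- *Step L4:* There is $c_1>0$, depending only on $\xi$, with the following property for all large $J$. Let $a_1,a_2,\dots$ be a Markov chain on $X$ that leaves each state with probability at most $\ell:=J^{-1/3}$, and let $S_n=\sum_{v\le n}\xi(a_v)$. Then

$$
\frac1J\sum_{n=1}^J\mathrm E|S_n|\ge c_1J^{2/3}.
$$

We may assume $\ell\le1/2$. Write the transition matrix as $(1-\ell)I+\ell\Gamma$ with $\Gamma$ stochastic. Thus after each period an independent clock rings with probability $\ell$, and the chain then makes a $\Gamma$-step. Let $T_k$ be the period after which the $k$-th ring occurs, and let $\xi_0=\min_x|\xi(x)|$.

Condition on the path of the embedded $\Gamma$-chain. Then $S_{T_k}$ is a linear combination of $k$ independent geometric variables of mean $1/\ell$, with coefficients of modulus at least $\xi_0$. Each geometric variable has variance at least $1/(2\ell^2)$ and kurtosis $9+\ell^2/(1-\ell)\le10$. Hence $S_{T_k}$ has variance at least $\xi_0^2k/(2\ell^2)$ and kurtosis at most $10$. It follows that $\mathrm E S_{T_k}^4\le80(\mathrm E S_{T_k}^2)^2$, with conditional moments on both sides. The Paley–Zygmund inequality gives, conditionally and therefore unconditionally,

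$$
\Pr\Big(|S_{T_k}|\ge\frac{\xi_0\sqrt k}{2\ell}\Big)\ge\frac1{320}.
$$

For $k\le\ell J/640$, Markov's inequality gives $\Pr(T_k>J)\le1/640$. A ring after period $n$ is independent of $S_n$, so

$$
\ell\sum_{n=1}^J\mathrm E|S_n|=\sum_{k\ge1}\mathrm E\big[|S_{T_k}|1_{\{T_k\le J\}}\big]\ge\sum_{k\le\ell J/640}\frac{\xi_0\sqrt k}{1280\,\ell}\ge c_1\frac{(\ell J)^{3/2}}\ell .
$$

Divide by $\ell J$. □

- *Step L5:* Conclusion of (i).

Let $S_{t,n}=\sum_{v=1}^n\xi(x_{t+v})$. By (3.2),

$$
S_{t,n}=J(z_{t+n}-z_t)+\sum_{v=0}^{n-1}z_{t+v}-\sum_{v=1}^ne_{t+v}.
$$

For $n\le J$, the last sum has conditional absolute mean at most $2\sqrt J$. By (R1),

$$
\mathrm{Av}_T(|S_{t,n}|)\le3J\,\mathrm{Av}_T(|z_t|)+2\sqrt J+o(1).
$$

Consider the event $\sqrt m\,r<\mu J^{-1/3}$. On it $\ell_t\le J^{-1/3}$ for all large $t$, by (2.1). Step L4, (R2) and (R1) then give, a.s. on this event,

$$
\liminf_T\ \frac1J\sum_{n=1}^J\mathrm{Av}_T(|S_{t,n}|)\ge c_1J^{2/3}.
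$$

So $\underline z\ge\frac13c_1J^{-1/3}-J^{-1/2}$ there. By Step L3, there is $J_0$ such that for $J\ge J_0$, on this event or off it,

$$
\sqrt m\,r\ge\min\{\mu,c_1/4\}\,J^{-1/3}\qquad\text{a.s.}
$$

Take $J=\max\{J_0,\lceil1/\delta\rceil\}$. □

- *Step L6:* Proof of (ii).

Let $a^*$ be weakly dominant. Since $D_t(a^*,k)\le0$, once $a^*$ is played it is played forever, and then $R_t\to0$.

On the event that $a^*$ is never played, the conditional Borel–Cantelli lemma gives $\sum_tD_t(x_t,a^*)<\infty$ a.s. Fix $j\ne a^*$. The sequence $G_t=tD_t(j,a^*)$, with $G_0=0$, is nondecreasing, and $G_t-G_{t-1}\le U1_{\{x_t=j\}}$. Hence

$$
G_T^2\le2\sum_{t\le T}G_t(G_t-G_{t-1})\le2UT\sum_{t\le T}D_t(x_t,a^*)=O(T).
$$

Thus $D_T(j,k)\le D_T(j,a^*)\to0$ for every $k\ne j$. ■

### 3.6. Counterexamples

The first example completes the proof of Corollary 3.5. The second shows that Theorem 3.3(d) cannot allow two exceptional players.

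**Example 3.10.** Suppose that $\mathcal T=\{t:g(t)\le B\}$ has upper density $b>0$. Let $X=Y=\{-1,1\}$ and $u(x,y)=-xy/2$. The opponent plays $y_{t+1}=x_t$ if $t\in\mathcal T$, and tosses a fair coin otherwise. Then (1.1) holds with $f\equiv B$. Under HMS,

$$
D_T(1,-1)+D_T(-1,1)=\mathrm{Av}_T(x_ty_t),\qquad \mathrm E[x_{t+1}y_{t+1}\mid h_t]\ge1_{\{t\in\mathcal T\}}-2\ell_t .
$$

By (R1) and (2.1), $\sqrt2\,r\ge b-2\sqrt2\,r/\mu$. So $r>0$ a.s.

**Example 3.11.** Three players choose $x,y,z\in\{-1,1\}$, with

$$
u^1=-xy/2,\qquad u^2=y(x-z),\qquad u^3=z(x-y).
$$

Player 1 uses HMS. Players 2 and 3 use fictitious play, starting with $-1$ and breaking ties in favor of $-1$. By induction, $y_t=z_t$, $\sum_{\tau\le t}(x_\tau-y_\tau)=x_t+1$, and $y_{t+1}=x_t$. By the calculation in Example 3.10, the regrets of player 1 a.s. fail to vanish. Each fictitious player uses the other's actions to cancel all but the last action of player 1.

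Two matters are not settled here.

- The necessity in Theorem 3.4 concerns all games and read-outs together. In one fixed game an opponent of positive cost may be harmless, as Theorem 3.2(ii) shows.
- We do not know an analogous exact criterion for automata with infinitely many states.

## 4. A General Class of Simple Adaptive Procedures

### 4.1. Introduction

Cahn [2004, Theorem 4.2] also treated strategies whose switching probabilities follow the gradient of a potential, in the sense of Hart and Mas-Colell [2001] (henceforth **[HM2]**). Under (1.1), he proved that the regret vector approaches the target set of the potential. Proposition 3.9 holds for every inertial strategy, so this result extends to all opponents of cost zero.

### 4.2. The Model

Let $L=\{(j,k)\in X^2:j\ne k\}$, and let $K\subset\mathbb R^L$ be the convex hull of the possible values of $A_t$. Let $C\subset\mathbb R^L$ be nonempty and closed. We assume the following.

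**(G1)** $\Lambda:K\to\mathbb R^L_+$ is continuous, and $\mu>\sum_{k\ne j}\Lambda(d)(j,k)$ for all $d\in K$ and $j\in X$.

**(G2)** On a neighborhood of $K$ there is a continuous function $V\ge0$ that vanishes exactly at the points of $C$ and is continuously differentiable elsewhere. On $K\setminus C$ we have $\Lambda(d)\cdot d>0$ and $\nabla V=\phi\Lambda$, with $\phi$ continuous and positive.

The *$\Lambda$-strategy* switches from $j$ to $k\ne j$ with probability $\pi_t(j,k)=\Lambda(D_t)(j,k)/\mu$. It is inertial, by compactness and uniform continuity.

Cahn's conditions (D1)–(D4) lead to this model. By [HM2, Lemma 2.3], his potential $P$ equals a constant $c$ on the boundary of $C$ and exceeds $c$ outside $C$. Take $V=P-c$ outside $C$ and $V=0$ on $C$. In particular, the model includes the conditional smooth fictitious play of Cahn [2004, Section 4.5].

**Theorem 4.1.** *Let player $i$ use the $\Lambda$-strategy. For every $\varepsilon>0$ there is $\delta>0$ such that, whatever the strategy of the others,*

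$$
\limsup_{t\to\infty}\operatorname{dist}(D_t,C)\le\varepsilon\qquad\text{a.s. on }\{\kappa\le\delta\}.
$$

*In particular, $\operatorname{dist}(D_t,C)\to0$ a.s. under each condition of Theorem 3.3, and against each automaton satisfying Theorem 3.4(i).*

### 4.3. Proof of Theorem 4.1

- *Step N1:* A modified potential, as in [HM2].

By compactness, choose $\varepsilon'>0$ such that $d\in K$ and $V(d)\le3\varepsilon'$ imply $\operatorname{dist}(d,C)\le\varepsilon$. On the compact set $K\cap\{V\ge\varepsilon'\}$ the function $\nabla V(d)\cdot d$ is continuous and positive. So there is $p\ge2$ with $p\nabla V(d)\cdot d\ge V(d)$ on this set.

Put $W=[V-\varepsilon']_+^p$. It is continuously differentiable near $K$. On $K$ it satisfies $\nabla W(d)\cdot d\ge W(d)$ and $\nabla W=\chi\Lambda$, where $\chi\ge0$ is continuous. Explicitly, $\chi=p[V-\varepsilon']_+^{p-1}\phi$ outside $C$, and $\chi=0$ on $C$. □

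- *Step N2:* $\ \limsup_TW(D_T)\le2\mu U(\max_K\chi)\sqrt{\kappa/\theta}$ a.s.

Since $\nabla W$ is uniformly continuous on the convex set $K$,

$$
(t+1)W(D_{t+1})\le tW(D_t)+\chi(D_t)\,\Lambda(D_t)\cdot A_{t+1}+o(1).
$$

As in Step 2 of Section 3.3.3, the middle term on the right has conditional expectation $Z_t$ given $h_t$ and $y_{t+1}$, now with

$$
\psi_t(\cdot,y)=\mu\,\chi(D_t)\,\pi_tu(\cdot,y).
$$

This sequence is slowly varying, and we may take $b=\mu U\max_K\chi$. Sum over $t$, and apply (R1) and Proposition 3.9 with $\bar\ell\le1$. □

- *Step N3:* Conclusion.

Choose $\delta>0$ so that the bound in Step N2 is at most $(\varepsilon')^p$ when $\kappa\le\delta$. Then $\limsup_tV(D_t)\le2\varepsilon'$ a.s. on $\{\kappa\le\delta\}$, and the choice of $\varepsilon'$ gives the result. ■
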